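# The Optimal Deterministic Dimension-Free Approximation Ratio for Constrained Smooth Strongly Convex Optimization with Constant-Factor Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many decisions under uncertainty require minimizing a convex cost under constraints from biased gradients. XOR-Projected Gradient Descent (XOR-PGD) was claimed to reach the optimum at rate $O(1/K)$ when every gradient coordinate is known within a factor $c\le\sqrt2$. This claim is false, and we determine what can replace it. For smooth strongly convex costs with condition number $Q$, measured from their unconstrained minimum, we find the exact best approximation ratio $\rho(c,Q)$ of deterministic algorithms whose number of queries does not grow with the dimension $d$. At $c=\sqrt2$ it is asymptotic to $8Q/81$. A variant of XOR-PGD that may query infeasible points attains it on every closed convex set, and one linear constraint suffices for the lower bound. Randomized algorithms need $e^{\Omega(d)}$ queries to beat $\rho(c,Q')$ by a constant, where $Q'=\frac{c^2+1}{2c^2}Q$ is assumed to exceed 1. With $e^{O(d)}$ noiseless queries, ratio $c^2$ becomes possible.

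## 1 INTRODUCTION

Inventory management and network design lead to convex programs whose objective is an expectation over an intractable distribution. They take the form

$$\min_{x\in C} f(x), \tag{1}$$

where $C\subseteq\mathbb R^d$ is closed and convex. XOR-Sampling [Ermon et al., 2013] approximates the distribution within a constant factor. Building on Ding and Xue [2021], Ding et al. [2022] model its effect as a factor $c$ in each coordinate of the gradient. They state that projected gradient descent still converges to the optimum for smooth strongly convex $f$. A planar example (Section 2.2) refutes this statement.

The natural fallback is that constant-factor gradients give a constant-factor solution. We find the best possible factor for deterministic dimension-free algorithms. For $c>1$ and $Q>1$, let $p$ be the largest number in $(0,\frac12]$ satisfying the inequality below, and define $\rho$ by

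$$\sqrt{p(1-p)}\le\frac{c^2-1}{2c}\Big(\frac{Q}{Q-1}-p\Big),\qquad \rho(c,Q)=1+\frac{(Q-1)^2}{Q}\,p(1-p). \tag{2}$$

For every fixed $c>1$, this ratio grows linearly in $Q$.

Our algorithm first locates the unconstrained minimizer, which multiplicative errors cannot hide. It then uses this point as an anchor and takes every gradient slightly closer to it than the current iterate. The hard instances use the errors to conceal a direction of low curvature along the constraint.

*Gradient methods with relative errors* are well studied without constraints, where they reach the exact optimum [Polyak, 1987, Ajalloeian and Stich, 2020]. Vasin and Gasnikov [2026] prove a lower bound on their speed, for normwise errors and linear-span methods. The closest work with constraints is that of Hallak and Levy [2024]. They give guarantees for projected and conditional gradient methods with relative errors, including coordinatewise errors over boxes. We know of no earlier optimal ratio for (1).

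*Our proof techniques* have several sources. Summing interpolation inequalities comes from performance estimation [Drori and Teboulle, 2014, Taylor et al., 2017]. Deriving a ratio from a pointwise inequality and a regret bound follows Roughgarden [2015]. Gradients at shrunken points are used in submodular maximization [Zhang et al., 2022]. Resisting oracles and hidden random directions go back to Nemirovski and Yudin [1983], and Singer and Vondrák [2015] prove exponential lower bounds for erroneous function values.

At $c=\sqrt2$ and $Q=1000$, our results give the following numbers. **The optimal deterministic dimension-free ratio is about 99.7, and no randomized algorithm with subexponentially many queries guarantees ratio 75. Exponentially many noiseless queries give ratio 2.** The lower bounds concern the gradient hypothesis of Ding et al. They do not restrict algorithms that inspect the underlying distribution or evaluate $f$ exactly.

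**Notations.** The norm is Euclidean and $\mathbb P_C$ is the projection onto $C$. For $0<\mu<L$, the class $\mathcal F_{\mu,L}$ consists of the $L$-smooth, $\mu$-strongly convex functions on $\mathbb R^d$, and $Q=L/\mu$. We write $o$ for the unconstrained minimizer, $x^*$ for the solution of (1), and $F=f-f(o)$. The vectors $v^+=\max\{v,0\}$ and $v^-=\min\{v,0\}$ are defined coordinatewise. Finally, $M=\frac12(c+c^{-1})$ and $N=\frac12(c-c^{-1})$, so that $M^2-N^2=1$.

## 2 PRELIMINARIES

### 2.1 Constant-Factor Gradients

A *$c$-oracle* answers a query $x\in\mathbb R^d$ with a random vector $g$. Conditionally on the past, $\mathrm{Var}(g)=\mathbb E\|g-\mathbb Eg\|^2\le\sigma^2$ and

$$\tfrac1c[\nabla f(x)]^+\le\mathbb E[g^+]\le c[\nabla f(x)]^+,\qquad c[\nabla f(x)]^-\le\mathbb E[g^-]\le\tfrac1c[\nabla f(x)]^-.$$

This is the gradient hypothesis of Theorems 2 and 4 of Ding et al. [2022], except that we allow any $c>1$. It implies $\mathbb Eg=D\nabla f(x)$ for a diagonal matrix $D$ with entries in $[1/c,c]$, which may change between queries. The oracle is *noiseless* if $\sigma=0$.

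An algorithm knows $C,\mu,L,c,\sigma$, a point $x_1\in C$, and a radius $R$ such that the ball $B=B(x_1,R)$ contains $o$ and $x^*$. It may query anywhere and must output $\hat x\in C$. It is *deterministic* if it uses no randomness besides the oracle's.

A ratio $\varrho$ is *attainable dimension-free* if, for every $\varepsilon>0$, some deterministic algorithm guarantees

$$\mathbb EF(\hat x)\le\varrho\,F(x^*)+\varepsilon$$

with a number of queries depending only on $\mu,L,c,\sigma,R,\varepsilon$. If $f\ge0$ on $\mathbb R^d$ and $\varrho\ge1$, the same inequality follows with $f$ in place of $F$.

### 2.2 XOR-PGD

XOR-PGD iterates $x_{k+1}=\mathbb P_C(x_k-t_kg_k)$ and returns an average of the iterates. The two theorems just cited assert that its error tends to zero for $c\le\sqrt2$.

**Example 1.** Let $C=\{(s,t):s+\sqrt2\,t\ge0\}$ and

$$f(x)=\tfrac12(x-x^*)^\top\begin{pmatrix}3&2\sqrt2\\2\sqrt2&3\end{pmatrix}(x-x^*),\qquad x^*=(-\sqrt2,1)\in C.$$

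Then $\nabla f(0)=(\sqrt2,1)$, and a noiseless $\sqrt2$-oracle may answer $(1,\sqrt2)$. This answer is an inward normal of $C$, so XOR-PGD started at $0$ never moves. Yet $f(0)=\frac12$ and $f(x^*)=0$.

Thus XOR-PGD has no finite ratio on this instance. The faulty step is in the proof of Lemma 1 in the appendix of Ding et al. It infers from convexity that $\nabla f(x)$ and $x-x^*$ have the same signs.

## 3 ANCHORED PROJECTED GRADIENT DESCENT

Scale $f$ and the oracle so that $L-\mu=1$. Then $L=Q/(Q-1)$. With $p$ from (2), put

$$q=1-p,\qquad \delta=q-p,\qquad \alpha=\mu+q,\qquad \beta=\mu+p,\qquad S=qL-p\mu=q+\delta\mu.$$

We have $\alpha\beta=\mu L+pq$ and $\rho=\alpha\beta/(\mu L)$. If $\delta>0$, the inequality in (2) is tight, so $N^2=pq/\alpha^2$. Define

$$\tau=1-\frac{pq\mu}{\beta S}\in(\tfrac12,1),\qquad \chi=\frac{M\alpha\delta}{S},\qquad P(y,g)=\alpha y+\chi\Big(\frac g\tau-M\alpha y\Big).$$

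> **Algorithm 1: Anchored PGD**
>
> 1. For $k=1,\dots,K$, query $x_k$, receive $g$, and set $x_{k+1}=x_k-s_kg$, where $s_k=\frac{2c}{\mu(k+2c^4Q)}$.
> 2. Set $\hat o=\mathbb P_B(x_{K+1})$ and $y_1=x_1$.
> 3. For $k=1,\dots,K$, query $\hat o+\tau(y_k-\hat o)$ and receive $g_k$. Set $P_k=P(y_k-\hat o,g_k)$ and $y_{k+1}=\mathbb P_{C\cap B}(y_k-P_k/\sqrt K)$.
> 4. Return $\hat x=\frac1K\sum_{k=1}^Ky_k$.

The analysis rests on one inequality, which does not involve $C$.

**Lemma 1.** *Let $f\in\mathcal F_{\mu,L}$ have minimum value $0$ at the origin. Let $y,z\in\mathbb R^d$ and $g=D\nabla f(\tau y)$, where $D$ is diagonal with entries in $[1/c,c]$. Then*

$$f(y)\le\rho f(z)+\langle P(y,g),\,y-z\rangle .$$

*Proof.* We bound the difference of the two sides below by a quadratic form, and then show that this form is nonnegative.

*Step 1: the form.* Put $x=\tau y$ and $\phi=f-\frac\mu2\|\cdot\|^2$. For a point $i\in\{0,x,y,z\}$ write $V_i=\nabla\phi(i)$, so that $V_0=0$. Since $\phi$ is convex and 1-smooth [Nesterov, 2004, Theorem 2.1.5],

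$$\phi(i)-\phi(j)\ge T_{ij}:=\langle V_j,i-j\rangle+\tfrac12\|V_i-V_j\|^2. \tag{3}$$

Let $G=g/\tau$ and $v=\nabla f(x)/\tau=\mu y+V_x/\tau$. Because $(D_{ll}-c)(D_{ll}-1/c)\le0$ for each $l$,

$$\|G\|^2+\|v\|^2-2M\langle G,v\rangle\le0. \tag{4}$$

We use five instances of (3), with weights

$$\lambda_{zx}=\lambda_{xy}=\frac{\delta}{q\tau},\qquad \lambda_{zy}=\frac{p\beta}{qL},\qquad \lambda_{0y}=1-\lambda_{xy}-\lambda_{zy},\qquad \lambda_{z0}=\rho-1+\lambda_{0y}.$$

Let $h=1/\tau-1$. The identity $\beta S-pq\mu=L(\delta\mu+pq)$ gives

$$\frac1h=\frac L\mu+\frac{L\delta}{pq}. \tag{5}$$

Hence $\lambda_{0y}=p/L-\delta h/q\ge0$, and all five weights are nonnegative. Using $\delta L+p\beta=q\alpha$ and $\delta+p=q$, we also get

$$\tau\lambda_{zx}+\lambda_{zy}=\frac\alpha L,\qquad \tau\lambda_{xy}+\frac L\beta\lambda_{zy}=1. \tag{6}$$

The weighted left sides of (3) sum to $\rho\phi(z)-\phi(y)$. Give (4) the weight $\Lambda=\alpha\delta/(2\beta S)$, and note that $\chi=2\Lambda M\beta$. We obtain $\rho f(z)-f(y)+\langle P,y-z\rangle\ge\mathcal L$, where $P=\alpha y+\chi(G-M\alpha y)$ and

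$$\mathcal L=\frac\mu2\big(\rho\|z\|^2-\|y\|^2\big)+\langle P,y-z\rangle+\sum\lambda_{ij}T_{ij}+\Lambda\big(\|G\|^2+\|v\|^2-2M\langle G,v\rangle\big).$$

This is a sum over coordinates of one quadratic form in $(y,z,V_x,V_y,V_z,G)$. It therefore suffices to prove $\mathcal L\ge0$ for six arbitrary real numbers.

*Step 2: two null vectors.* Consider

$$m_1=\Big(1,\ \frac L\beta,\ 0,\ 0,\ 0,\ M\alpha\Big),\qquad m_2=\Big(1,\ \frac\mu\beta,\ \tau,\ 1,\ \frac\mu\beta,\ M\alpha\Big).$$

At both points $P=\alpha$, while $v=\mu$ at $m_1$ and $v=L$ at $m_2$. If $\delta>0$, then $M^2\alpha=\alpha+pq/\alpha$, and so

$$M^2\alpha-\mu=\frac{qL}{\alpha},\qquad L-M^2\alpha=\frac{p\mu}{\alpha},\qquad M^2\alpha^2+\mu^2-2M^2\alpha\mu=\frac{qS}{\alpha}. \tag{7}$$

If $\delta=0$, then $\Lambda=\chi=0$ and (7) is not needed. From (6) and (7) we compute five partial derivatives of $\mathcal L$.

| Derivative | Formula | At $m_1$ | At $m_2$ |
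|---|---|---|---|
| $\partial_G$ | $\chi(y-z)+2\Lambda(G-Mv)$ | $-\frac{\chi q}\beta+2\Lambda Mq$ | $\frac{\chi p}\beta-2\Lambda Mp$ |
| $\partial_z$ | $\rho\mu z-P+\lambda_{zx}V_x+\lambda_{zy}V_y$ | $\alpha-\alpha$ | $\frac{\alpha\mu}L-\alpha+\frac\alpha L$ |
| $\partial_{V_z}$ | $\rho V_z-\lambda_{zx}V_x-\lambda_{zy}V_y$ | $0$ | $\frac\alpha L-\frac\alpha L$ |
| $\partial_{V_y}$ | $\sum_i\lambda_{iy}(i-V_i-y+V_y)$ | $1-1$ | $0$ |
| $\tau\partial_{V_x}$ | $\frac\delta q(z-V_z-x+2V_x-V_y)+2\Lambda(v-MG)$ | $\frac{\delta(S+p\mu-qL)}{\beta S}$ | $\frac{\delta(-p\mu+p\mu)}{\beta S}$ |

All ten values are zero. Moreover,

$$\mathcal L(m_1)=\frac{2\alpha\beta-\alpha L-\mu\beta}{2\beta}+\Lambda\frac{qS}\alpha=-\frac{\delta q}{2\beta}+\frac{\delta q}{2\beta}=0.$$

Euler's identity now gives $\partial_y\mathcal L(m_1)=2\mathcal L(m_1)=0$. Symmetry of the form gives

$$\partial_y\mathcal L(m_2)=\langle\nabla\mathcal L(m_2),m_1\rangle=\langle\nabla\mathcal L(m_1),m_2\rangle=0.$$

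Thus $m_1$ and $m_2$ lie in the kernel of $\mathcal L$. Their $(y,z)$ parts are linearly independent, so after subtracting a combination of them we may assume $y=z=0$.

*Step 3: positivity.* When $y=z=0$,

$$\mathcal L=\tfrac12\sum\lambda_{ij}(V_i-V_j)^2+\Lambda(G-Mv)^2-\Lambda N^2V_x^2/\tau^2.$$

This is nonnegative if $\delta=0$. Otherwise put $r=p/\delta$ and $J=1/(\rho-1)=\mu L/(pq)\ge4\mu$. Since $\lambda_{z0}\ge1/J$, Cauchy–Schwarz gives

$$\lambda_{zx}(V_x-V_z)^2+\lambda_{z0}V_z^2\ge\frac{V_x^2}{1/\lambda_{zx}+J}.$$

It remains to show $(1/\lambda_{zx}+J)/\tau^2\le1/(2\Lambda N^2)$, which reads

$$(1+r)(1+h)+J(1+h)^2\le(1+J)(1+r+\mu). \tag{8}$$

By (5), $1/h\ge1+1/\mu+1/r$. Hence $h\le1$, $h\le\mu$ and $h\le(\mu+r)/4$. Therefore

$$(1+r)h+J(2h+h^2)\le\mu+\tfrac14Jr+\tfrac34J(\mu+r)\le\mu+J(\mu+r),$$

which is (8). ∎

**Theorem 1.** *For every closed convex $C$, every $f\in\mathcal F_{\mu,L}$ and every $c$-oracle, Algorithm 1 uses $2K$ queries and returns $\hat x\in C$ with*

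$$\mathbb EF(\hat x)\le\rho(c,Q)\,F(x^*)+O(K^{-1/2}).$$

*The implied constant depends only on $\mu,L,c,\sigma,R$.*

*Proof.* The first phase is standard biased SGD. We have $\langle\nabla f,\mathbb Eg\rangle\ge\|\nabla f\|^2/c$ and $\mathbb E\|g\|^2\le c^2\|\nabla f\|^2+\sigma^2$. Since $s_k\le1/(c^3L)$ and $\|\nabla f\|^2\ge2\mu F$, smoothness gives

$$\mathbb EF(x_{k+1})\le\Big(1-\frac2{k+2c^4Q}\Big)\mathbb EF(x_k)+\frac{Ls_k^2\sigma^2}2.$$

By induction $\mathbb EF(x_k)=O(1/k)$. Projection onto $B$ does not increase the distance to $o$, so $e=\hat o-o$ satisfies $\mathbb E\|e\|=O(K^{-1/2})$.

In the second phase, the $k$-th query equals $o+\tau(y_k'-o)$, where $y_k'=y_k+(1/\tau-1)e$. Apply Lemma 1 to $F$ with origin $o$, at the points $y_k'$ and $x^*$, using the conditional mean of $g_k$. All points involved lie within $O(R)$ of $o$. Replacing $y_k'$ by $y_k$ and $o$ by $\hat o$ therefore gives

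$$F(y_k)\le\rho F(x^*)+\langle\mathbb E[P_k\mid\text{past}],\,y_k-x^*\rangle+O(\|e\|).$$

For the same reason $\mathbb E\|P_k\|^2=O(1)$. Since $x^*\in C\cap B$, the projected step satisfies

$$\langle P_k,y_k-x^*\rangle\le\frac{\sqrt K}2\big(\|y_k-x^*\|^2-\|y_{k+1}-x^*\|^2\big)+\frac{\|P_k\|^2}{2\sqrt K}.$$

Average over $k$, take expectations, and use the convexity of $F$. ∎

### 3.1 Improved Ratio with Exponentially Many Queries

The oracle contains enough information for a ratio that does not depend on $Q$.

**Theorem 2.** *For every closed convex $C$, every $f\in\mathcal F_{\mu,L}$, every noiseless $c$-oracle and every $\varepsilon>0$, a deterministic algorithm achieves $F(\hat x)\le c^2F(x^*)+\varepsilon$ with $e^{O(d)}$ queries. The implied constant depends only on $\mu,L,c,R,\varepsilon$.*

*Proof.* Fix $\vartheta\in(0,\frac12]$ and let $s=2\vartheta/(cL)$. From a point $w_0$, run $w_{j+1}=w_j-sg_j$, where $g_j$ is the answer at $w_j$. Smoothness and convexity give

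$$\frac{1-\vartheta}c\,s\|g_j\|^2\le F(w_j)-F(w_{j+1})\le c\,s\|g_j\|^2.$$

Also $\|g_j\|^2\ge2\mu F(w_j)/c^2$. Hence $F(w_n)\le\vartheta F(w_0)$ for some $n$ depending only on $c,Q,\vartheta$. The observable quantity $W(w_0)=s\sum_{j<n}\|g_j\|^2$ then satisfies

$$\frac{1-\vartheta}cF(w_0)\le W(w_0)\le\frac c{1-\vartheta}F(w_0).$$

Return a minimizer of $W$ over a $\vartheta R$-net of $C\cap B$ with at most $(3/\vartheta)^d$ points. Since $F$ is $2LR$-Lipschitz on $B$,

$$F(\hat x)\le\frac{c^2}{(1-\vartheta)^2}\big(F(x^*)+2\vartheta LR^2\big).$$

As $F(x^*)\le2LR^2$, a small enough $\vartheta$ proves the claim. ∎

## 4 HARD INSTANCES

Throughout this section $a=(1,\dots,1)/\sqrt d$, $C=\{x:\langle a,x\rangle\ge1\}$, $x_1=a$ and $R=\sqrt Q$. Every instance has minimum value $0$ at the origin, so $F=f$ and $f(x^*)\ge\mu/2$. The radius is valid because $\|a\|=1$ and $\frac\mu2\|a-x^*\|^2\le f(a)\le\frac L2$.

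**Theorem 3.** *Fix $c>1$, $0<\mu<L$ and $\varepsilon>0$. There is $\gamma>0$ such that the following hold for all sufficiently large $d$, with queries allowed anywhere in $\mathbb R^d$.*

*(i) For every deterministic algorithm with at most $\gamma d$ queries, there are a quadratic $f\in\mathcal F_{\mu,L}$ and a noiseless $c$-oracle with*
$$f(\hat x)\ge(\rho(c,Q)-\varepsilon)\,f(x^*).$$

*(ii) Suppose $Q'=\frac{c^2+1}{2c^2}Q>1$. For every randomized algorithm with at most $e^{\gamma d}$ queries, there are $f\in\mathcal F_{\mu,L}$ and a noiseless $c$-oracle with*
$$\mathbb Ef(\hat x)\ge(\rho(c,Q')-\varepsilon)\,f(x^*).$$

### 4.1 The Hidden Direction

Keep the normalization and the numbers $p,q,\alpha,\beta$ of Section 3, and put $\omega=\sqrt{pq}$. Define $b>1$ by $N_b:=\frac12(b-b^{-1})=\omega/\alpha$, and let $M_b=\frac12(b+b^{-1})$. By (2), $b\le c$. Also $N_b\le\frac{Q-1}{Q+1}<\frac{Q-1}{2\sqrt Q}$, so $b^2<Q$ and $M_b^2\le2$.

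For $\xi\in[-b,1/b]^d$ define

$$u=\frac{\xi}{\sqrt d},\qquad D=\mathrm{diag}\Big(\frac{1-N_b\xi_i}{M_b}\Big),\qquad w=Da=\frac{a-N_bu}{M_b}.$$

The entries of $D$ lie in $[1/b,b]$. For a constant $\nu\ge b\mu$, set

$$A=\nu\big(D-M_bww^\top-M_buu^\top\big)+\alpha M_b^2\,ww^\top+\frac{\mu L}\alpha\,uu^\top.$$

Below, $\eta>0$ is small and implied constants depend only on $\mu,L,c,\nu$.

**Lemma 2.** *Suppose that $|\langle u,a\rangle|\le\eta$ and that at most $\eta^2d$ entries of $\xi$ lie outside $\{-b,1/b\}$. Then:*

*(a) If $x\perp u$, then $Ax=Dg_0(x)$, where $g_0(x)=\nu x+(\alpha M_b-\nu)\langle a,x\rangle a$.*

*(b) The eigenvalues of $A$ lie in $[\mu-O(\eta),\ \max\{L,\nu b\}+O(\eta)]$.*

*(c) If $x\in C$ and $|\langle u,x\rangle|\le\eta\|x\|$, then $x^\top Ax\ge\alpha-O(\eta)$.*

*(d) Some $z\in C$ with $z=a+(\omega/\beta)u+O(\eta)$ has $z^\top Az\le\mu L/\beta+O(\eta)$.*

*Proof.* If $x\perp u$, then $\langle w,x\rangle=\langle a,x\rangle/M_b$. Substituting this gives (a).

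Both endpoints $-b$ and $1/b$ satisfy $\xi_i^2=1-2N_b\xi_i$. Hence

$$\|u\|^2=1+O(\eta),\qquad Du=\frac{-N_ba+(M_b^2+N_b^2)u}{M_b}+O(\eta).$$

Gram–Schmidt gives an orthonormal pair $a,u'$ with $u'=u+O(\eta)$. Up to $O(\eta)$, the plane they span is invariant under $D$, and $D$ acts on it as $M_b(ww^\top+uu^\top)$. Thus $A$ is within $O(\eta)$, in operator norm, of a block diagonal matrix. One block is the compression of $\nu D$ to the orthogonal complement of the plane, and its eigenvalues lie in $[\mu,\nu b]$. The other, in the basis $a,u'$, is

$$\begin{pmatrix}\alpha&-\omega\\-\omega&\beta\end{pmatrix}.$$

It has trace $L+\mu$ and determinant $\mu L$, which proves (b).

For (c), write $x=sa+s'u'+x_\perp$, where $s\ge1$ and $s'=O(\eta)\|x\|$. Then

$$x^\top Ax\ge\alpha s^2+\mu\|x_\perp\|^2-O(\eta)\big(s^2+\|x_\perp\|^2\big)\ge\alpha-O(\eta).$$

For (d), take $z=a+(\omega/\beta)u'$ and use $\alpha-\omega^2/\beta=\mu L/\beta$. ∎

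The map $g_0$ does not depend on $\xi$. By (c) and (d), an output that misses the direction $u$ loses a factor $\alpha\beta/(\mu L)=\rho$, up to $O(\eta)$.

### 4.2 The Two Lower Bounds

*Proof of Theorem 3.* We construct instances with ratio $\rho(c,L/\mu)-O(\eta)$. Their curvature lies within $O(\eta)$ of $[\mu,L]$ in part (i), and within $O(\eta)$ of $[\mu,\frac{2c^2}{c^2+1}L]$ in part (ii). To obtain the theorem, apply the construction to an interval slightly inside $(\mu,L)$ or $(\mu,Q'\mu)$ respectively, and then take $\eta$ small. This suffices because $\rho$ is continuous in $Q$.

*(i)* Take $\nu=\sqrt{\mu L}$, so that $b\mu\le\nu\le L/b$. Suppose the algorithm makes $K$ queries, where $K+2\le\eta^2d$. Run it with the answers $g_0(x)$.

Consider the set of $\xi\in[-b,1/b]^d$ orthogonal to $a$, to every query, and to the output. It is a polytope containing $0$. Choose a vertex $\xi$, as in the rounding argument of Beck and Fiala [1981]. At most $K+2$ of its entries lie strictly inside the interval, so Lemma 2 applies.

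Let $f(x)=\frac12x^\top Ax$. The oracle returns $g_0(x)$ for $x\perp u$ and $\nabla f(x)$ elsewhere. By (a), it is a noiseless $c$-oracle. It reproduces the run above, because every query is orthogonal to $u$. Parts (b), (c) and (d) give the curvature and the ratio.

*(ii)* Take $\nu=\alpha M_b$. Since $\alpha\ge(L+\mu)/2$ and $b^2<Q$,

$$\frac\nu b=\alpha\,\frac{1+b^{-2}}2\ge\frac{(L+\mu)^2}{4L}\ge\mu.$$

Since $\alpha M_b^2=\alpha+pq/\alpha\le L$, we also have $\nu b\le Lb/M_b\le\frac{2c^2}{c^2+1}L$. With this choice of $\nu$,

$$A=\nu D-\zeta uu^\top,\qquad \zeta=\alpha M_b^2-\mu L/\alpha\ge0.$$

Draw the $\xi_i$ independently from the mean-zero distribution on $\{-b,1/b\}$. Put $\ell(x)=\langle u,x\rangle-\eta\|x\|$ and

$$f(x)=\frac\nu2\,x^\top Dx-\frac\zeta2\,\max\{\ell(x),0\}^2.$$

This function is continuously differentiable with Lipschitz gradient. Where $\ell<0$, its Hessian is $\nu D$. Where $\ell>0$, its Hessian is

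$$\nu D-\zeta\big(\nabla\ell\,\nabla\ell^\top+\ell\,\nabla^2\ell\big)=A+O(\eta),$$

because $\ell\le\|u\|\|x\|$ and $\|\nabla^2\ell\|\le\eta/\|x\|$. The set $\{\ell=0\}$ has measure zero. So on the event $|\langle u,a\rangle|\le\eta$, part (b) gives the required curvature, and $f$ has minimum value $0$ at the origin.

The oracle returns $\nu x$ where $\ell(x)\le0$ and $\nabla f(x)$ elsewhere. It is a noiseless $c$-oracle, since $\nabla f(x)=\nu Dx$ on the first set.

Fix the algorithm's random seed and run it with the answers $\nu x$. Its $K$ queries and its output then do not depend on $\xi$. For any fixed $x$, Hoeffding's inequality gives

$$\Pr\big[|\langle u,x\rangle|>\eta\|x\|\big]\le2e^{-\eta^2d/(2M_b^2)}\le2e^{-\eta^2d/4}.$$

Suppose $K\le e^{\eta^2d/8}$. With probability $1-o(1)$, the bound $|\langle u,x\rangle|\le\eta\|x\|$ then holds for $a$, for every query, and for the output. In that case the true run coincides with the simulated one. By (c) and (d),

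$$2f(\hat x)\ge\hat x^\top A\hat x\ge\alpha-O(\eta),\qquad 2f(x^*)\le2f(z)=z^\top Az+O(\eta)\le\frac{\mu L}\beta+O(\eta).$$

Averaging over the seed yields a fixed $\xi$ with $|\langle u,a\rangle|\le\eta$ for which this happens with probability $1-o(1)$. Since $f\ge0$, the bound in expectation follows. ∎

Theorem 1 and Theorem 3(i), together with $f(x^*)\ge\mu/2$, give the exact ratio.

**Corollary 1 (Main).** *For every $c>1$ and $0<\mu<L$, the smallest ratio attainable dimension-free by deterministic algorithms, over $\mathcal F_{\mu,L}$ and all closed convex sets, is $\rho(c,L/\mu)$. This holds for every $\sigma\ge0$.*

### 4.3 The Inventory Constraint

The lower bounds also hold on the feasible set of the inventory benchmark of Ding et al., with equal storage weights. The proof needs only that $C$ lies in the halfspace and contains $a$ and $z$. Since $\omega/\beta\le\sqrt Q/2$, we have $z\le(1+\sqrt Q)a$ coordinatewise, so these upper bounds may be added to $C$. The substitution $x'=(1+\sqrt Q)a-x$ then gives the set $\{x'\ge0,\ \sum_ix_i'\le\sqrt{Qd}\}$.

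Table 1 evaluates our bounds at $c=\sqrt2$, the value used in that benchmark.

| $Q$ | 10 | 100 | 1000 |
|---|---|---|---|
| Optimal ratio, deterministic and dimension-free | 1.96 | 10.85 | 99.74 |
| Lower bound, randomized with $e^{o(d)}$ queries | 1.71 | 8.38 | 75.05 |
| Upper bound of Theorem 2, $e^{O(d)}$ noiseless queries | 2 | 2 | 2 |

*Table 1: The values of $\rho(\sqrt2,Q)$, $\rho(\sqrt2,3Q/4)$ and $c^2$, rounded to two decimals.*

## 5 CONCLUSION

For smooth strongly convex costs under constraints, a constant factor in each gradient coordinate leads to a worst-case approximation ratio linear in the condition number, unless exponentially many queries are used. The ratio $\rho(c,Q)$ is exact for deterministic dimension-free algorithms, and Anchored PGD attains it.

Two questions remain open. For randomized algorithms, and for budgets between linear and exponential in $d$, we place the optimal ratio only between $\rho(c,Q')$ and $\rho(c,Q)$. We also do not know whether the $O(K^{-1/2})$ term in Theorem 1 is optimal.
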